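# A short proof of the closed form for revised system integrated information in noisy permutation networks

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Tanabe showed that expected free energy does not determine revised system integrated information in noisy binary permutation networks. For a single cycle of $n\ge2$ units with common reliability $1/2\le\eta\le1$, the same work obtained $\varphi_s=\min\{2\eta^n\log_2(2\eta),\,-n\log_2\eta\}$. The difficult step is to show that the minimum-information partition cuts exactly two cycle edges. We give a proof of this step that requires no optimization over block sizes or labels. For $n\ge3$ and $\eta>1/2$, one count and one test partition show that the number $k$ of edges cut by a minimizer satisfies $k+3/k<4$, which forces $k=2$. The case $n=2$ follows from the standard tie rule. We also recover the nonequivalence theorem, the exact normalization $\lfloor4n^2/7\rfloor$, and the large-$n$ behavior of the optimal reliability. All proofs start from the definitions.

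KEYWORDS: Integrated information theory; Minimum-information partition; Directed cycle; Expected free energy

## I. INTRODUCTION

Integrated information theory (IIT) measures how much of a system's cause–effect power is lost across its minimum-information partition (MIP) [1,2]. A recent revision also requires the system to have alternative states available, so that deterministic systems have no integration [3]. The free-energy principle and active inference evaluate systems through their predictive distributions [4,5]. Numerical and formal links between the two frameworks have been proposed [6,7].

Tanabe [8] limited such links by means of noisy permutation networks. Two of these networks can have the same expected free energy $G$ and different system integrated information $\varphi_s$. Reference [8] evaluates $\varphi_s$ exactly on the family, and most of its mathematical work goes into locating the MIP of a directed cycle. That argument puts partitions into a normal form, minimizes a family of quadratic forms, and compares the minima over two integer parameters. It also solves an integer problem in seven residue classes.

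Related work includes a numerical example of a directed cycle in Ref. [1], and Mayeux's machine-checked partition bounds for a deterministic cycle of exclusive-or units [9]. Portillo and Soler-Toscano [10] treat a two-unit cycle with one noisy unit and quote Ref. [8] for cycles in which every unit is noisy. We know of no proof of the general formula other than that of Ref. [8].

Here we give a simpler one. The statements, all due to Ref. [8], concern the whole network of $n\ge2$ units with common reliability $1/2\le\eta\le1$.

1. For $1/2<\eta<1$, a single cycle has $\varphi_s>0$ and a multicycle network has $\varphi_s=0$. In a homogeneous state, with common preferences and observation model, their one-step state-risk expected free energies are equal (Sec. IV).
2. A single cycle has $\varphi_s=\min\{2\eta^n\log_2(2\eta),\,-n\log_2\eta\}$. For $\eta>1/2$ its MIP cuts two actual edges and $\lfloor4n^2/7\rfloor$ possible connections (Sec. V and Appendix A).
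3. This function of $\eta$ has a unique maximizer, and its maximum tends to one ibit from below as $n\to\infty$ (Sec. VI).

The formulas for $\varphi_s$ are proved in every current state. The main simplification is in Sec. V, where the MIP is compared with a crude test partition. This fixes the number of cut edges without finding the optimal partition.

## II. THEORETICAL BACKGROUND

### A. Intrinsic information

We recall the definitions of Refs. [2,3] for $n\ge2$ binary units with no background units. The transition kernel is $T(y|x)=\prod_iT_i(y_i|x)$, and the current state is $s$. The unconstrained and backward probabilities are

$$q(y)=2^{-n}\sum_xT(y|x),\qquad p^{\leftarrow}(x|s)=\frac{T(s|x)}{2^nq(s)}. \tag{1}$$

The effect state $s_e$ and the cause state $s_c$ maximize the respective specifications

$$i^e_{\rm spec}(y)=T(y|s)\log_2\frac{T(y|s)}{q(y)},\qquad i^c_{\rm spec}(x)=p^{\leftarrow}(x|s)\log_2\frac{T(s|x)}{q(s)}, \tag{2}$$

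with $0\log_20=0$. The two differentiations are $-\log_2T(s_e|s)$ and $-\log_2p^{\leftarrow}(s_c|s)$. The intrinsic information $ii$ is the least of the two maximal specifications and the two differentiations. These quantities are measured in intrinsic bits (ibits).

### B. Directed partitions and integration

A directed partition $\theta$ divides the units into at least two nonempty blocks. Each block is labeled $\leftarrow$, $\rightarrow$, or $\leftrightarrow$, according to whether its inputs, its outputs, or both are cut from the other blocks. A *connection* is any of the $n^2$ ordered pairs $(u,v)$ of units, including $u=v$. By Eq. (16) of Ref. [3],

> $(u,v)$ is uncut exactly when $u$ and $v$ share a block, or $u$ is in a $\leftarrow$ block and $v$ is in a $\rightarrow$ block.

Let $M$ and $U$ be the numbers of cut and uncut connections. Then $M\ge1$ and

$$M+U=n^2. \tag{3}$$

The partitioned kernel $T^\theta$ is obtained by averaging each factor $T_v$ uniformly over the inputs $x_u$ for which $(u,v)$ is cut. The irreducibility $\varphi(\theta)$ is the smaller of

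$$\varphi_e(\theta)=T(s_e|s)\log_2\frac{T(s_e|s)}{T^\theta(s_e|s)},\qquad \varphi_c(\theta)=p^{\leftarrow}(s_c|s)\log_2\frac{T(s|s_c)}{T^\theta(s|s_c)}. \tag{4}$$

The MIP minimizes $\varphi(\theta)/M$, with ties resolved in favor of larger $\varphi(\theta)$. Finally,

$$\varphi_s=\min\{\varphi(\theta_{\rm MIP}),\,ii\}. \tag{5}$$

### C. Expected free energy

Fix a preference distribution $C$ over future states and an observation model $P(o|y)$. With the prediction $Q=T(\cdot|s)$, the one-step state-risk expected free energy is [5,8]

$$G=D_{\rm KL}[Q\,\|\,C]+\sum_yQ(y)\,H[P(\cdot|y)], \tag{6}$$

where $H$ is Shannon entropy. The network enters Eq. (6) only through $Q$.

## III. NOISY PERMUTATION NETWORKS

### A. Model

Let $\sigma$ be a permutation of the units. Unit $i$ copies unit $\sigma(i)$ correctly with probability $\eta\in[1/2,1]$, independently of the others. Thus

$$T(y|x)=\eta^{n-d}(1-\eta)^d,\qquad d=\#\{i:y_i\ne x_{\sigma(i)}\}. \tag{7}$$

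The $n$ connections $(\sigma(i),i)$ are called *edges*. We write $k$ for the number of edges that a partition cuts.

At $\eta=1/2$, every intact or partitioned transition has probability $2^{-n}$, so $\varphi_s=0$. We assume $\eta>1/2$ unless stated otherwise.

### B. Reduction to counting

The following calculation is that of Ref. [8], written for an arbitrary state $s$. The kernel (7) sums to one over $x$ as well as over $y$. Hence $q=2^{-n}$ and $p^{\leftarrow}(x|s)=T(s|x)$.

Both specifications therefore have the form $t\log_2(2^nt)$, where $t$ is a transition probability. This function is nonpositive for $t\le2^{-n}$ and is positive and strictly increasing beyond that point. On each side, the selected state is thus the unique one with $d=0$, for which $t=\eta^n$. Setting $w=\eta^n\log_2(2\eta)>0$, we find

$$ii=\min\{nw,\,-n\log_2\eta\}. \tag{8}$$

In either selected transition, a cut edge replaces one factor $\eta$ by $1/2$. Cutting any other connection changes nothing. Therefore

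$$\varphi_c(\theta)=\varphi_e(\theta)=kw, \tag{9}$$

and the MIP minimizes $k/M$, with ties resolved in favor of larger $k$.

## IV. EQUAL PREDICTIONS AND UNEQUAL INTEGRATION

### A. Multicycle and single-cycle networks

If $\sigma$ has several cycles, take them as blocks, each labeled $\leftrightarrow$. This partition has $k=0$, so $\varphi_s=0$.

For a single cycle we use an observation from Ref. [8]. An uncut edge between different blocks ends in a $\rightarrow$ block, and no uncut edge leaves such a block. Hence *a directed walk along uncut edges changes block at most once.* A full turn around the cycle changes block at least twice, so every partition has $k\ge1$. Equations (5), (8), and (9) then give $\varphi_s>0$ for $1/2<\eta<1$.

### B. Nonequivalence theorem

Let $s=0^n$ or $s=1^n$. With $x=s$, the number $d$ in Eq. (7) does not depend on $\sigma$. Neither does $Q$, and so neither does $G$. For $n\ge2$ and $1/2<\eta<1$, a single cycle $\sigma_c$ and a multicycle permutation $\sigma_m$ therefore satisfy

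$$G(\sigma_c)=G(\sigma_m),\qquad \varphi_s(\sigma_c)>0=\varphi_s(\sigma_m). \tag{10}$$

Thus $\varphi_s$ is not a function of $G$ on this family.

## V. CLOSED FORM FOR A SINGLE CYCLE

### A. A bound for every partition

Take any directed partition of the cycle. Deleting its $k\ge1$ cut edges leaves $k$ directed paths, containing $\ell_1,\dots,\ell_k$ units, with $\sum_j\ell_j=n$.

Each path changes block at most once. A path that does so consists of a *head* in a $\leftarrow$ block followed by a *tail* in a $\rightarrow$ block. A path that stays in one block is regarded as all tail.

Among the $\ell^2$ connections within a path of $\ell$ units, only those from tail to head are cut. If the head has $a$ units, they number $a(\ell-a)\le\ell^2/4$. Each path therefore keeps at least three quarters of its internal connections. By the Cauchy–Schwarz inequality,

$$U\ \ge\ \frac34\sum_{j=1}^k\ell_j^2\ \ge\ \frac{3n^2}{4k}. \tag{11}$$

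### B. A test partition

Let $n\ge3$. Following the direction of the edges, divide the cycle into three consecutive nonempty blocks of sizes $a$, $c$, and $b$, labeled $\leftarrow$, $\rightarrow$, and $\leftrightarrow$. The only cut edges are the one entering and the one leaving the third block. Thus

$$k=2,\qquad M=2b(a+c)+ac. \tag{12}$$

Choose $a=1$, $b=\lfloor n/2\rfloor$, and $c=\lceil n/2\rceil-1\ge1$. Then

$$M\ \ge\ \frac{n^2-1}{2}+1\ >\ \frac{n^2}{2}. \tag{13}$$

### C. The MIP cuts two edges

For $n\ge3$, any minimizer of $k/M$ does at least as well as the test partition, so it has $M>kn^2/4$. Adding Eq. (11) gives

$$n^2=M+U>\frac{n^2}{4}\left(k+\frac3k\right). \tag{14}$$

Equivalently, $(k-1)(k-3)<0$. Hence $k=2$.

For $n=2$, both connections between distinct units are edges, so every partition has $M=k$. All partitions tie, and the tie rule selects $k=M=2$, attained by two $\leftrightarrow$ blocks.

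### D. System integrated information

By Eq. (9), $\varphi(\theta_{\rm MIP})=2w\le nw$. Equations (5) and (8) now yield

$$\boxed{\ \varphi_s=\min\{2\eta^n\log_2(2\eta),\ -n\log_2\eta\}.\ } \tag{15}$$

Both sides vanish at $\eta=1/2$. The formula therefore holds for every $n\ge2$, every $\eta\in[1/2,1]$, and every current state.

The value of $M$ at the MIP was not needed. Appendix A shows that, for $n\ge2$ and $\eta>1/2$,

$$M_{\rm MIP}=\lfloor4n^2/7\rfloor. \tag{16}$$

## VI. OPTIMAL RELIABILITY AND LARGE CYCLES

### A. Unique maximum

Put $z=-n\log_2\eta\in[0,n]$. Equation (15) becomes

$$\varphi_s=\min\{2^{1-z}(1-z/n),\ z\}. \tag{17}$$

The first term decreases strictly from $2$ to $0$, and the second increases from $0$ to $n$. The unique maximum is at their crossing $z_n$, and its value is $z_n$. The crossing equation is

$$z_n2^{z_n-1}+z_n/n=1. \tag{18}$$

The function $z2^{z-1}+z/n$ is increasing. It exceeds $1$ at $z=1$, and at $z=1-1/n$ it is less than $z+1/n=1$. Therefore

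$$1-1/n<\varphi_{s,\max}=z_n<1. \tag{19}$$

### B. Asymptotics

By Eq. (19), the optimal reliability $\eta_n^*=2^{-z_n/n}$ satisfies

$$\eta_n^*=1-\frac{\ln2}{n}+O(n^{-2}),\qquad (\eta_n^*)^n=2^{-z_n}\to\frac12. \tag{20}$$

Since $z_n-1=O(1/n)$, expanding Eq. (18) at $z=1$ gives $(1+\ln2)(z_n-1)+1/n=O(n^{-2})$. Thus

$$\varphi_{s,\max}=1-\frac{1}{(1+\ln2)n}+O(n^{-2}). \tag{21}$$

## VII. DISCUSSION

### A. Relation to earlier proofs

Sections III and IV follow arguments that were already short in Ref. [8]. We also take from that work the decomposition into uncut paths, the use of Cauchy–Schwarz to bound $U$, the three-block family in Eq. (12), and the completed square in Appendix A. Mayeux [9] likewise uses a single three-arc test partition, for a different network, and compares it with bounds obtained by separate case analyses.

What is new here is the pairing of the estimate (11) with the threshold $M/k>n^2/4$. Equation (11) discards all connections between different paths. It does not matter how many paths change block, or whether a block meets several paths. This removes the normal-form reduction, the constrained quadratic minimization, and the optimization over the number of two-block paths. Equation (14) then excludes $k=1$ and all $k\ge3$ together, for every $n\ge3$. Because a crude partition crosses the threshold, the closed form no longer depends on the integer optimum. That optimum is recovered in Appendix A by rounding, with no table of residues.

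The argument also avoids an intermediate inequality that fails as stated. For a partition with $r$ two-block paths, Eq. (A3) of Ref. [8] asserts that $U\ge n^2(r+2)/[k(r+2)+r(2-r)]$; the parameter $r$ is called $q$ there. Take $n=9$ and repeat three times a one-unit $\leftarrow$ block followed by a two-unit $\rightarrow$ block. Then $k=r=3$ and $U=3+12+18=33$, while the asserted bound is $33.75$. The proof above confirms that the closed form and the MIP values of Ref. [8] are unaffected.

### B. Scope

As in Ref. [8], the units are binary and share one reliability, and the candidate system is the whole network. With unequal reliabilities the edges carry unequal weights, and Eq. (9) no longer applies. The equality of expected free energies is asserted for homogeneous states and the one-step functional (6).

## VIII. CONCLUSIONS

A directed partition that cuts $k$ edges of an $n$-cycle leaves at least $3n^2/(4k)$ connections uncut. For $n\ge3$, a minimizer of $k/M$ cuts more than $kn^2/4$ connections. There are only $n^2$ connections in all, so $k=2$. Together with a direct evaluation of the definitions and the tie rule at $n=2$, this proves Tanabe's closed form.

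## APPENDIX A: EXACT NORMALIZATION OF THE MINIMUM-INFORMATION PARTITION

For $n=2$, Sec. V C gives $M=2=\lfloor16/7\rfloor$. For $n\ge3$, the MIP maximizes $M$ among partitions with $k=2$.

### 1. Upper bound

Let the two paths have head and tail sizes $(a,c)$ and $(a',c')$, ordered so that $a\ge a'$, and put $b=a'+c'$. There are $2b(a+c)$ connections between the paths, and $ac+a'c'$ cut connections within them.

If $a'>0$, the first head lies in a $\leftarrow$ block and the second tail lies in a $\rightarrow$ block. The $ac'\ge a'c'$ connections from the former to the latter are then uncut. If $a'=0$, the term $a'c'$ vanishes. In both cases, using $a+b+c=n$,

$$M\ \le\ 2b(a+c)+ac\ =\ \frac{4n^2}{7}-\frac74\left(b-\frac{3n}{7}\right)^2-\frac{(a-c)^2}{4}. \tag{A1}$$

Hence $M\le\lfloor4n^2/7\rfloor$.

### 2. Attainment

Let $b$ be the integer nearest to $3n/7$, and split $n-b$ into integers $a$ and $c$ with $|a-c|\le1$. All three sizes are positive, because $3n/7>1$ and $n-b\ge4n/7-1/2>1$.

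The three-block partition of Eq. (12) attains equality in Eq. (A1), and the two subtracted terms total at most $7/16+1/4<1$. Its $M$ is thus an integer in the interval $(4n^2/7-1,\ 4n^2/7]$, which proves Eq. (16).
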